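# A Short Proof of Monotone Convergence in Infinite Horizon Production Planning with Convex Costs

Claude

*Autonomous unpublished manuscript*

We consider the scheduling of a single product over an infinite horizon, with deterministic demand, no backlogging, and time-varying convex production and holding costs. Smith and Zhang (1998) proved that suitably chosen finite horizon optimal plans increase to an infinite horizon optimal plan, provided that marginal production costs are positive and bounded and that some plan has finite discounted cost. We give a short, self-contained proof of this theorem. A single transfer of production between two plans, given by an explicit formula, yields monotonicity. A single chain of inequalities then yields convergence and optimality. The proof needs no upper bound on marginal costs. When that bound holds, we also recover the closed-form forecast horizon of Smith and Zhang.

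(*Solution Horizon*; *Forecast Horizon*; *Convex Lot Sizing*)

## 1. Introduction

In production lot sizing, a firm meets a known stream of demands at least cost by deciding how much to make in each period and how much to store. When marginal production costs rise with volume, it can pay to produce ahead of a peak in demand. Today's best decision therefore depends on the future, and one would like to know whether a finite part of the future determines it.

Early studies of the convex cost problem include Modigliani and Hohn (1955) on planning horizons, Johnson (1957) on sequential construction of optimal plans, and Veinott (1964) on the response of optimal plans to changes in the data. Smith and Zhang (1998) treated the infinite horizon problem with time-varying costs. Their principal result, Theorem 1, says that finite horizon optimal production levels rise with the horizon to those of an infinite horizon optimum. Ghate and Smith (2009) extended it to backlogging, again building on the classical finite horizon theory. Garcia and Smith (2000) and Cheevaprawatdomrong and Smith (2004) used monotonicity to obtain forecast horizons under stochastic demand.

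The proof of Smith and Zhang imports two theorems. The first is Veinott's parametric result that an extra unit of demand can be met optimally by raising one production level by one unit. For its proof they refer to Denardo (1982), and they apply it once for each unit demanded in the newly added period. The second is the general value convergence theorem of Schochetman and Smith (1989), which they use to show that the limiting plan is optimal.

The proof below uses neither theorem, nor any other outside result. We take optimal plans for horizons $N$ and $N+1$ and consider the surplus stock that the longer plan holds over the shorter. We hand to the shorter plan the part of that surplus which lasts through period $N$. This amount is a running minimum, and the transfer cannot raise the combined cost of any production or holding term. Monotonicity follows in one step, with no induction on units of demand, no analysis of value functions, and no optimality conditions. We then compare the limiting plan directly with an arbitrary competitor, and value convergence comes out as a consequence.

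The theorem and the forecast horizon formula are due to Smith and Zhang. We also retain their way of bounding production and, in §4, their postponement argument. The general idea of moving two solutions toward each other along part of their difference is classical. It underlies conformal decomposition in convex network flows (Rockafellar 1984, Granot and Veinott 1985) and the exchange property of discrete convex analysis (Murota 2003). Our contribution is the explicit transfer (5), which makes a decomposition theorem unnecessary, and the short proof that results.

Section 2 states the model. Section 3 contains the entire proof of the convergence theorem. Section 4 derives the forecast horizon.

## 2. Problem Formulation

The data, for periods $n=1,2,\ldots$, are as follows.

- $D_n$ is the demand in period $n$ and $I_0$ is the initial stock. All are nonnegative integers.
- $c_n(\cdot)$ and $h_n(\cdot)$ are the production and holding cost functions. They are finite and nonnegative.
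- $\alpha\in(0,1)$ is the discount factor.

A *plan* is a finite or infinite sequence $P=(P_1,P_2,\ldots)$ of integer production levels. Its inventories are

$$I_n=I_{n-1}+P_n-D_n. \tag{1}$$

A plan is *feasible* if all its production levels and inventories are nonnegative. The cost of a feasible plan through period $N$ is

$$C_N(P)=\sum_{n=1}^{N}\alpha^{n-1}\,[c_n(P_n)+h_n(I_n)]. \tag{2}$$

Problem $(Q)$ is to minimize $C(P)=\lim_{N\to\infty}C_N(P)\in[0,\infty]$ over feasible infinite plans. Problem $(Q(N))$ is to minimize $C_N$ over feasible plans of length $N$. We denote their optimal values by $C^*$ and $C^*(N)$, and we write $a^+=\max(a,0)$.

## 3. Existence of Solution Horizons

We use three assumptions.

**A0.** *Each $c_n$ and $h_n$ is convex, and $c_n(0)=h_n(0)=0$.*

**A1.** *Some feasible infinite plan $P'$ has $C(P')<\infty$.*

**A2.** *$c_n(1)>0$ for every $n$.*

The first two are those of Smith and Zhang. Given A0, our A2 is equivalent to the lower bound in their A2. Their upper bound on marginal production costs is not needed until §4.

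### 3.1. The N-Horizon Problem

Under A0 and A2, each $c_n$ is strictly increasing, each $h_n$ is nondecreasing, and $c_n(p)\ge p\,c_n(1)$ for integers $p\ge0$. Every feasible plan therefore satisfies

$$\alpha^{n-1}c_n(1)\,P_n\le C_N(P),\qquad n\le N. \tag{3}$$

Thus only finitely many feasible plans of length $N$ lie below any given cost. Since $(D_1,\ldots,D_N)$ is feasible, $(Q(N))$ has an optimal plan.

For a convex function $f$ and nonnegative integers $a,b,t$, we have

$$f(a+t)+f(b-t)\le f(a)+f(b)\qquad\text{if } t\le(b-a)^+. \tag{4}$$

This is trivial for $t=0$. Otherwise $a\le b-t$, so the increment of $f$ over $[a,a+t]$ is at most its increment over $[b-t,b]$.

**LEMMA 1.** *Assume A0 and A2. For every optimal plan $x$ of $(Q(N))$, there is an optimal plan $z$ of $(Q(N+1))$ with $z_n\ge x_n$ for all $n\le N$.*

**PROOF.** Take any optimal plan of $(Q(N+1))$ and write it as $(y,y_{N+1})$, where $y=(y_1,\ldots,y_N)$. Let $I_n$ and $J_n$ be the inventories of $x$ and $y$, with $J_0=I_0$.

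First, $I_N\le J_N$. Otherwise $x$ produces more in total than $y$, so it has a last period $s$ of positive production, and $I_s\ge\cdots\ge I_N\ge1$. Cancelling one unit in period $s$ would then keep $x$ feasible and lower its cost.

Now define

$$W_n=\min_{n\le k\le N}(J_k-I_k)^+\quad(0\le n\le N),\qquad w_n=W_n-W_{n-1}\quad(1\le n\le N). \tag{5}$$

Then $0=W_0\le W_1\le\cdots\le W_N=J_N-I_N$, so $w\ge0$. Moreover,

$$W_n\le(J_n-I_n)^+\qquad\text{and}\qquad w_n\le(y_n-x_n)^+. \tag{6}$$

The first bound is immediate, as is the second when $w_n=0$. If $w_n>0$, the minimum defining $W_{n-1}$ is attained at $k=n-1$. By (1) and the inequality $a^+-b^+\le(a-b)^+$,

$$w_n\le(J_n-I_n)^+-(J_{n-1}-I_{n-1})^+\le(y_n-x_n)^+ .$$

The plans $x+w$ and $y-w$ have inventories $I_n+W_n$ and $J_n-W_n$, so both are feasible by (6). Again by (6), we may apply (4) to every $c_n$ and every $h_n$. The discounted sum of these inequalities is

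$$C_N(x+w)+C_N(y-w)\le C_N(x)+C_N(y). \tag{7}$$

Since $x$ is optimal, $C_N(y-w)\ge C_N(x)$, and hence $C_N(x+w)\le C_N(y)$. But $x+w$ ends period $N$ with the same stock as $y$, namely $I_N+W_N=J_N$. So $z=(x+w,\,y_{N+1})$ is feasible and costs no more than the optimal plan $(y,y_{N+1})$. □

### 3.2. Solution and Value Convergence

Call a sequence of plans $P^*(N)$, $N\ge N_0$, *nested* if each $P^*(N)$ is optimal for $(Q(N))$ and $P_n^*(N)\le P_n^*(N+1)$ for all $n\le N$.

**THEOREM 1** (Smith and Zhang 1998). *Assume A0–A2.*

*(a) Nested sequences exist. Indeed, every optimal plan of every $(Q(N_0))$ is the first term of one.*

*(b) Every nested sequence converges upward to an optimal plan $\hat P$ of $(Q)$:*

$$P_n^*(N)\uparrow\hat P_n\quad\text{as }N\to\infty,\qquad n=1,2,\ldots.$$

*For each $n$, $P_n^*(N)=\hat P_n$ for all sufficiently large $N$. In addition, $C^*(N)\to C^*$.*

**PROOF.** Part (a) follows by applying Lemma 1 at $N=N_0,N_0+1,\ldots$.

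For (b), let $P$ be any feasible infinite plan. Its first $N$ decisions are feasible for $(Q(N))$, and costs are nonnegative, so

$$C_M(P^*(N))\le C^*(N)\le C_N(P)\le C(P),\qquad M\le N. \tag{8}$$

Taking $P=P'$ and using (3), we see that for each $n$ the nondecreasing integers $P_n^*(N)$ are bounded. They are therefore eventually equal to some integer $\hat P_n$.

For each $M$, then, $\hat P$ coincides with $P^*(N)$ in periods $1,\ldots,M$ once $N$ is large. Hence $\hat P$ is feasible, and (8) gives

$$C_M(\hat P)\le C^*(N)\le C(P)\qquad\text{for all large }N. \tag{9}$$

Letting $M\to\infty$ in the outer inequality gives $C(\hat P)\le C(P)$, so $\hat P$ is optimal. Finally, (9) with $P=\hat P$ shows that $C^*(N)\to C(\hat P)=C^*$. □

This completes the proof of the main theorem.

### 3.3. Solution Horizons and Ties

By Theorem 1, the $n$th decision of a nested sequence is exactly that of an infinite horizon optimum from some horizon onward. Such a horizon is called a *solution horizon*.

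The restriction to nested sequences is also present in Smith and Zhang, who define their limit plan from a monotone sequence of optima. Some such choice is unavoidable. Let $\alpha=1/2$, $I_0=0$, $h_n\equiv0$, $c_1(p)=p$, and $c_n(p)=2p$ for $n\ge2$, and let the only demand be one unit in period 2. For every $N\ge2$, it is optimal to make this unit in either of the first two periods. A selection that alternates between them does not converge.

The transfer (5) also shows that a fixed rule for breaking ties suffices, so the finite problems can be solved independently of one another. Lexicographic rules were used in infinite horizon optimization by Ryan, Bean, and Smith (1992).

**COROLLARY 1.** *Assume A0–A2. The lexicographically smallest optimal plans of $(Q(1)),(Q(2)),\ldots$ form a nested sequence, and so converge upward to an optimal plan of $(Q)$.*

**PROOF.** These plans exist because, by (3), each $(Q(N))$ has finitely many optima. Use them as $x$ and $(y,y_{N+1})$ in the proof of Lemma 1. Since $(x+w,y_{N+1})$ is also optimal, $C_N(x+w)=C_N(y)$. By (7), $y-w$ is then optimal for $(Q(N))$. In lexicographic order, therefore, $x\preceq y-w$ and $y\preceq x+w$. This order is invariant under translation, so $y=x+w\ge x$. □

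## 4. Computing Solution and Forecast Horizons

To make the solution horizons explicit, we add the remaining hypothesis of Smith and Zhang.

**A3.** *There is a $\gamma<\infty$ with $c_n(p+1)-c_n(p)\le\gamma$ for all $n$ and all integers $p\ge0$.*

Let $\sigma\ge0$ be any lower bound on the numbers $h_n(1)$, and put

$$\rho_n=\frac{(1-\alpha)c_n(1)+\sigma}{(1-\alpha)\gamma+\sigma}\in(0,1],\qquad N_n^*=n+\lfloor\log_\alpha\rho_n\rfloor. \tag{10}$$

For $n=1$ and $\sigma=\inf_k h_k(1)$, this is formula (29) of Smith and Zhang.

**THEOREM 2.** *Assume A0–A3. Every nested sequence $P^*(N)$, $N\ge N_0$, with limit $\hat P$ satisfies $P_n^*(N)=\hat P_n$ for all $N\ge\max(N_0,N_n^*)$. In particular, if $N\ge N_1^*$, the first decision of every optimal plan of $(Q(N))$ is the first decision of some optimal plan of $(Q)$.*

**PROOF.** Suppose that $P_n^*(N+1)>P_n^*(N)$ for some $N\ge\max(N_0,n)$. By nesting, $P^*(N+1)$ holds at least one unit of stock at the end of each of the $L=N+1-n$ periods $n,\ldots,N$. We can therefore feasibly postpone one unit of its production from period $n$ to period $N+1$.

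Discounted to period $n$, this saves at least $c_n(1)+\sigma(1+\alpha+\cdots+\alpha^{L-1})$ by convexity, and it costs at most $\alpha^L\gamma$. Since $P^*(N+1)$ is optimal,

$$c_n(1)+\sigma\,\frac{1-\alpha^L}{1-\alpha}\le\alpha^L\gamma .$$

This rearranges to $\alpha^L\ge\rho_n$. Hence $L\le\lfloor\log_\alpha\rho_n\rfloor$, that is, $N<N_n^*$, which proves the first assertion. For the second, use Theorem 1(a) to start a nested sequence at the given optimal plan. □

The number $N_1^*$ depends only on $\alpha$, $c_1(1)$, $\gamma$, and $\sigma$. An optimal first decision for $(Q(N_1^*))$ is thus infinite horizon optimal whatever the demands and costs after period $N_1^*$, as long as A0–A3 hold with the same bounds $\gamma$ and $\sigma$. In other words, $N_1^*$ is a *forecast horizon*.
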